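# A Short Proof of the Highest-Gain Augmenting Path Bound for the Generalized Circulation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldfarb, Jin and Orlin showed that the generalized circulation problem can be solved by highest-gain augmentations in $O(m^2(m+n\log n)\log B)$ arithmetic operations. Here $n$ and $m$ are the numbers of nodes and arcs, the capacities are integers, the gains are ratios of integers, and $B\ge2$ bounds all of these integers. We give a short, self-contained proof of this bound using a simpler algorithm. Within a scaling phase, the algorithm pushes a fixed amount along a highest-gain residual path, whether or not the arcs have room for it. At the end of the phase it truncates the flow to the capacity bounds. A reserve at each node pays for the truncation. No arc excesses, fat-arc subgraphs, contractions or initial cancellation of flow-generating cycles are needed, and nothing is assumed about the cycles of the network.

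**Key Words:** Generalized circulation, generalized maximum flow, highest-gain augmenting path, excess scaling, overflow.

## 1 Introduction

In a *generalized network* $G=(V,E)$, each arc $a$ has a capacity $u(a)$ and a gain $\gamma(a)>0$. Of $f(a)$ units that enter the arc, $\gamma(a)f(a)$ come out. The *generalized circulation problem* asks for a flow that respects the capacities, is conserved at all nodes except a sink $s$, and delivers as much as possible to $s$. See [1] for applications and [13] for a survey of algorithms. Throughout, $n=|V|$ and $m=|E|$, and time means the number of arithmetic operations and comparisons. In the bounds below, capacities are integers, gains are ratios of integers, and $B\ge2$ bounds these integers.

Onaga [11] proposed sending excess to the sink along paths of highest gain. The first polynomial combinatorial algorithms are due to Goldberg, Plotkin and Tardos [6]. Goldfarb, Jin and Orlin [8] combined Onaga's method with scaling and obtained the bound $O(m^2(m+n\log n)\log B)$. The same bound was later reached by a dual simplex method [7] and by Végh's scaling algorithm [15], which cancels no cycles. Tardos and Wayne [14] obtained simple polynomial algorithms by rounding the gains.

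This paper gives a simpler proof of the theorem of [8]. The difficulty in every scaling version of Onaga's method is that a highest-gain path may contain an arc with too little residual capacity. Earlier algorithms avoid such arcs or keep separate accounts for them. We let them overflow. Every push then has exactly the same value, the labels are the ordinary highest-gain labels of the whole residual graph, and complementary slackness is never relaxed. The analysis of the scaling loop consists of one invariant (Lemma 3) and one count (Lemma 4). The only algorithms used as subroutines are Dijkstra's and one ordinary maximum flow computation.

We do not improve the best known running times. Radzik [12] reduced the bound of [8] to $\tilde O(m^2n\log B)$ by contracting the network. Végh [16] gave a strongly polynomial algorithm, and Olver and Végh [10] gave a simpler and faster one. Interior point methods yield fast approximate solutions [9] and a strongly polynomial algorithm for the version with costs [2].

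Section 2 fixes notation and proves two standard facts. Section 3 describes the closest earlier algorithms and what we take from them. Section 4 contains the algorithm and its analysis. Section 5 allows infinite capacities, and Section 6 concludes.

## 2 Preliminaries

Until Section 5, capacities are positive integers at most $U$. Each gain is $\gamma(a)=p(a)/q(a)$, where $p(a)$ and $q(a)$ are positive integers at most $B$. We assume that no node is isolated, so $n\le 2m$. Parallel and opposite arcs are allowed. The antisymmetric formulation of [8] is covered by keeping every arc of positive capacity and reporting the net flow on each opposite pair.

A *flow* is any function $f:E\to\mathbb R$; it may violate the bounds $0\le f\le u$. Its *excess* at $v$ is
$$e_f(v)=\sum_{a\text{ entering }v}\gamma(a)f(a)-\sum_{a\text{ leaving }v}f(a).$$
A *preflow* is a flow with $0\le f\le u$ and $e_f(v)\ge0$ for all $v\ne s$. It is a *generalized circulation* if $e_f(v)=0$ for all $v\ne s$. The problem is to maximize $e_f(s)$ over generalized circulations. For every flow $f$ and every $z:V\to\mathbb R$,
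$$\sum_{v\in V}z(v)e_f(v)=\sum_{a=(v,w)\in E}\bigl(\gamma(a)z(w)-z(v)\bigr)f(a).\tag{1}$$

The *residual graph* of a flow $f$ is formed as follows. Each arc $a=(v,w)$ contributes a forward arc $(v,w)$ of gain $\gamma(a)$ if $f(a)<u(a)$, and a backward arc $(w,v)$ of gain $1/\gamma(a)$ if $f(a)>0$. The gain of a path or cycle is the product of the gains of its arcs. The *truncation* of $f$ is the flow
$$\bar f(a)=\min\{u(a),\max\{0,f(a)\}\}.$$
Since $u>0$, the flows $f$ and $\bar f$ have the same residual graph.

*Prices* are numbers $y(v)\ge0$ with $y(s)=1$. They are the reciprocals of the labels used in [5, 6, 8]. We call $y(v)e_f(v)$ the *value* of the excess at $v$. The prices *fit* $f$ if $\gamma\,y(w)\le y(v)$ for every residual arc $(v,w)$, where $\gamma$ is the gain of that arc. Equivalently, for every $a=(v,w)\in E$,
$$f(a)<u(a)\ \Rightarrow\ \gamma(a)y(w)\le y(v),\qquad f(a)>0\ \Rightarrow\ \gamma(a)y(w)\ge y(v).\tag{2}$$
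The arc $a$ and its residual copies are *tight* if $\gamma(a)y(w)=y(v)$. A tight arc satisfies (2) whatever its flow.

**Lemma 1.** A generalized circulation $f$ is optimal if some prices $y$ fit it.

*Proof.* Take $z=y$ in (1). For any generalized circulation, the left side is the excess at $s$. By (2), $f(a)$ maximizes the term of $a$ on the right side over $[0,u(a)]$. □

**Lemma 2.** Let $y$ fit a flow $f$. Let $y'(v)$ be the highest gain of a simple residual path from $v$ to $s$, or $0$ if there is none. Then $y'\le y$, and $y'$ fits $f$. In $O(m+n\log n)$ time one can compute $y'$ and a tree $T$ of residual arcs, tight for $y'$, that leads from every node with $y'(v)>0$ to $s$.

*Proof.* Multiplying the inequalities $\gamma\,y(w)\le y(v)$ along a residual path to $s$ shows that its gain is at most the price of its first node. Hence $y'\le y$, and all nodes that can reach $s$ have positive price. Multiplying the inequalities around a residual cycle on such nodes shows that its gain is at most 1. So $y'(v)$ is also the highest gain of a *walk* from $v$ to $s$. This gives $\gamma\,y'(w)\le y'(v)$ on every residual arc, with equality along highest-gain paths.

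On residual arcs between nodes of positive price, the numbers $\gamma\,y(w)/y(v)$ lie in $(0,1]$. Their product along a path to $s$ is its gain divided by the price of its first node. Dijkstra's algorithm, with products in place of sums, therefore finds $y'$ and $T$. With Fibonacci heaps it takes $O(m+n\log n)$ time [4]. □

We call the replacement of $y$ by $y'$, together with the computation of $T$, *repricing*.

## 3 Earlier Scaling Algorithms

A scaling algorithm tries to move excess in portions of value $\Delta$. Call a residual arc *thin* if it cannot carry such a portion. The earlier methods differ mainly in how they treat thin arcs.

The Fat-Path algorithm [6] avoids them. This creates residual cycles of gain greater than 1, which must be cancelled in every phase.

Goldfarb, Jin and Orlin [8] cancel cycles only once. They store the part of a portion that does not get through in an *arc excess*. Their first algorithm needs an invariant, checked in four cases, that relates the excesses of two opposite arcs to their residual capacities. Their second algorithm hides the arcs that their own excess could saturate, and repairs them later.

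Végh [15] requires the labels to fit only the arcs that are not thin, and repairs the other arcs between phases. To pay for the repairs, each node holds a reserve of value $\Delta$ times its degree. The labelling procedure must protect this reserve, so nodes are classified by their excess relative to it. In [16] the reserve is reduced to the inflow on non-tight arcs.

Olver and Végh [10] keep exact complementary slackness and relax the node constraints instead. They work with integral relabelled flows, maintain a safety condition on the labels, and make progress by contracting arcs.

We relax the capacity constraints. The overflow of an arc plays a role similar to that of an arc excess, but it is part of the flow and needs no rules of its own. Repricing need not protect the reserves, because what they guarantee, that $\bar f$ is a preflow, does not depend on the prices.

The other ingredients are borrowed. Augmentations that stop short of the sink, and the potential that counts them, come from [8]. The reserve proportional to the degree comes from [15]. Our start with large prices is a version of the penalties of [15] and of the reduction to restricted problems in [6]. Finishing with a maximum flow on tight arcs, and returning unused excess to the cycles that produced it, follow [6, 8].

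## 4 A Highest-Gain Algorithm with Overflow

Let
$$M=B^n,\qquad \Pi=\prod_{a\in E}p(a)q(a),\qquad Q=\Pi^2\le B^{4m}.$$
For each $v\ne s$, add a *loan arc* $(s,v)$ of gain $1/M$ and capacity $mUM$. When full, it delivers $mU$ units to $v$, which covers any possible outflow from $v$. The algorithm works in this extended network. Let $d(v)$ be the number of arcs incident with $v$ in it, so that $\sum_{v\ne s}d(v)\le2m+n$. For the current flow and prices, write
$$X=\sum_{v\ne s}y(v)e_f(v).$$

Let $(v,w)$ be a tight residual arc with $y(v)>0$, arising from an arc $a$ with tail $t\in\{v,w\}$. To *push $\Delta$ along $(v,w)$* is to add $\Delta/y(t)$ to $f(a)$ if $(v,w)$ is forward, and to subtract that amount if it is backward. **The residual capacity is not consulted.** Because $a$ is tight, the push lowers $y(v)e_f(v)$ by exactly $\Delta$ and raises $y(w)e_f(w)$ by exactly $\Delta$.

A node $v$ is *rich* if $v\neq s$ and
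$$y(v)e_f(v)\ge(d(v)+1)\Delta.$$

**Main Algorithm**

> **Step 0.** Set $y(s)\leftarrow1$, and $y(v)\leftarrow M$ for all $v\ne s$. For every arc $a=(v,w)$, set $f(a)\leftarrow u(a)$ if $\gamma(a)y(w)\ge y(v)$, and $f(a)\leftarrow0$ otherwise. Let $T$ consist of the backward copies of the loan arcs. Set $\Delta\leftarrow X$.
>
> **Step 1.** While $X\ge1/Q$, call Phase($\Delta$) and then set $\Delta\leftarrow\Delta/2$.
>
> **Step 2.** Make $X$ zero by a maximum flow computation on the tight arcs (Lemma 5).
>
> **Step 3.** Delete the loan arcs, remove the excess at nodes of price zero (Lemma 6), and return $f$.

```
Procedure Phase(Δ)
  while some node is rich do
    choose a rich node v;
    while v is rich do
      push Δ along the arc (v,w) of T that leaves v;
      v ← w;
    end;
    reprice;
  end;
  f ← the truncation of f.
```

One run of the inner loop is an *augmentation*. It is well defined, because a rich node has positive price and so lies in $T$. Its path in $T$ uses each arc of the network at most once, so each arc is still residual when its turn comes. Truncation leaves the residual graph unchanged, so $T$ remains valid for the next phase.

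**Lemma 3.** Throughout Step 1:

(i) $y$ fits $f$;

(ii) $\max\{y(v),\gamma(a)y(w)\}\cdot|f(a)-\bar f(a)|\le\Delta$ for every arc $a=(v,w)$;

(iii) $\bar f$ is a preflow.

*Proof.* Step 0 establishes all three statements; (iii) holds because the loan arcs are full. Repricing preserves them, since the new prices fit $f$ and are no larger than the old ones. Truncation preserves (i) and (iii) and makes the left side of (ii) zero, so $\Delta$ may then be halved.

Consider a push on an arc $a$ with tail $t$. As $a$ is tight, (i) is preserved, and the maximum in (ii) equals $y(t)$. The flow $f(a)$ moves by $\Delta/y(t)$. It moves up only if $f(a)<u(a)$, and down only if $f(a)>0$. Its distance from $[0,u(a)]$ is therefore still at most $\Delta/y(t)$, which proves (ii). Summing (ii) over the arcs incident with a node $v$ gives
$$y(v)\,|e_f(v)-e_{\bar f}(v)|\le d(v)\Delta.\tag{3}$$

It remains to check (iii). The push moves $\bar f(a)$ in the same direction as $f(a)$, or not at all. So $e_{\bar f}$ can fall only at the node $v$ that pushes. That node was rich, so after the push $y(v)e_f(v)\ge d(v)\Delta$. Since $y(v)>0$, (3) gives $e_{\bar f}(v)\ge0$. □

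**Lemma 4.** Every phase begins with $X\le20m\Delta$, makes at most $20m$ augmentations, and ends with $X\le10m\Delta$.

*Proof.* The first phase begins with $X=\Delta$. As $\Delta$ is halved between phases, it suffices to deduce the last two claims from the first. Let
$$\Phi=\sum_{v\ne s}\max\Bigl\{0,\ \bigl\lfloor y(v)e_f(v)/\Delta\bigr\rfloor-d(v)\Bigr\}.$$
The term of $v$ is positive exactly when $v$ is rich. At the start of the phase $f$ is a preflow, so $\Phi\le X/\Delta\le20m$.

An augmentation lowers the term of its first node by 1 and leaves the terms of its interior nodes unchanged. Its last node is either $s$ or a node whose term is zero afterwards. So $\Phi$ falls by at least 1. Repricing only lowers prices and cannot increase any term. Hence there are at most $20m$ augmentations.

When no node is rich, (3) gives $y(v)e_{\bar f}(v)<(2d(v)+1)\Delta$ for all $v\ne s$. After the truncation, therefore, $X\le(4m+3n)\Delta\le10m\Delta$. □

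This completes the analysis of the scaling loop. It ends with a preflow $f$ and fitting prices $y$ for which $X<1/Q$. The next two lemmas turn $f$ into an exact solution.

**Lemma 5.** One ordinary maximum flow computation turns $f$ into a preflow that $y$ still fits and for which $X=0$.

*Proof.* Form an ordinary network as follows. For each tight arc $a=(v,w)$ with $y(v)>0$, include an arc $(v,w)$ of capacity $y(v)(u(a)-f(a))$ and an arc $(w,v)$ of capacity $y(v)f(a)$. Join a new source to each $v\ne s$ by an arc of capacity $y(v)e_f(v)$. Compute a maximum flow from the source to $s$. For each of these tight arcs $a=(v,w)$, add to $f(a)$ the net flow on its two copies divided by $y(v)$. Then $f$ is still a preflow, $y$ still fits it, and $X$ has not increased.

Let $R$ be the set of nodes that now cannot reach $s$ along tight residual arcs. By maximality, $R$ contains every $v\ne s$ with $y(v)e_f(v)>0$. Apply (1) with $z=y$ on $R$ and $z=0$ elsewhere. The left side is $X$. We show that each term on the right is an integer multiple of $1/Q$. Since $0\le X<1/Q$, this gives $X=0$.

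An arc with $0<f(a)<u(a)$ is tight and residual in both directions. Either both of its ends lie in $R$ or neither does, so its term is zero.

Every other arc has $f(a)\in\{0,u(a)\}$, so $f(a)$ and $\Pi\gamma(a)f(a)$ are integers. Each nonzero price is the gain of a simple path to $s$. Such a path uses each arc of $G$ at most once, and it can use a loan arc only backward, with the integer gain $M$. Thus $\Pi y(v)$ is an integer for every $v$, and the term of $a$ is a multiple of $1/\Pi^2=1/Q$. □

**Lemma 6.** After Step 2, all loan arcs are empty. In $O(m^2)$ further time, $f$ can be turned into a generalized circulation in $G$ that $y$ fits.

*Proof.* Since $X=0$, every node other than $s$ has price zero or excess zero.

Suppose the loan arc into $v$ carries flow. Then $y(v)\ge M$ by (2). Let $Z$ be the set of nodes reachable from $v$ along arcs of $G$ with positive flow. By (2), the price falls by a factor of at most $B$ along each such arc. So all prices in $Z$ are at least $M/B^{n-1}>1$, and $s\notin Z$. Apply (1) with $z=y$ on $Z$ and $z=0$ elsewhere. The left side is zero. No arc with positive flow leaves $Z$, so by (2) every term on the right is nonnegative. The term of the loan arc into $v$ is positive, a contradiction.

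Now let $W$ be the set of nodes of price zero. All excess outside $s$ lies in $W$. By (2), no arc with positive flow enters $W$ from outside. Arcs inside $W$ are tight, so we may lower their flows without affecting the fit.

Take $v\in W$ with $e_f(v)>0$, and walk backward from $v$ along arcs with positive flow. The walk stays in $W$. It never gets stuck, because excesses in $W$ are nonnegative. When a node $r$ first repeats, we have a cycle $C$ through $r$ and a path $P$, possibly empty, from $r$ to $v$.

To *withdraw* $\theta$ along $C$ or $P$, starting at $r$, lower the flow on each of its arcs by $\theta$ times the gain of the part preceding that arc. Withdrawing $\theta$ along $C$ changes only the excess at $r$, by $\theta(1-\gamma(C))$.

- If $\gamma(C)\le1$, withdraw along $C$ until an arc becomes empty.
- If $\gamma(C)>1$, withdraw $\theta$ along $C$ and $\theta(\gamma(C)-1)$ along $P$. The only excess that changes is $e_f(v)$, which falls. Choose $\theta$ so that an arc becomes empty or $e_f(v)$ becomes zero, whichever happens first.

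In both cases $f$ remains a preflow. Twice the number of arcs with positive flow, plus the number of nodes of $W$ with positive excess, strictly decreases. After at most $2m+n$ such steps, each taking $O(m)$ time, no excess remains in $W$. □

**Theorem 1.** Suppose the capacities are positive integers at most $U$ and the gains are ratios of positive integers at most $B$, where $B\ge2$. The Main Algorithm finds an optimal generalized circulation in
$$O\bigl(m(m+n\log n)(m\log B+\log U)\bigr)$$
time. In particular, if $U\le B$, it takes $O(m^2(m+n\log n)\log B)$ time.

*Proof.* The output is optimal by Lemmas 6 and 1.

After Step 0, each $v\ne s$ has excess at most $mU+mBU$, so the initial $\Delta$ is at most $2nmBUM$. By Lemma 4, a phase can start only if $20m\Delta\ge1/Q$. Since $M=B^n$ and $Q\le B^{4m}$, there are $O(m\log B+\log U)$ phases. Each makes at most $20m$ augmentations. An augmentation and the repricing that follows it take $O(m+n\log n)$ time by Lemma 2.

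Step 2 takes $O(nm^2)$ time by the shortest augmenting path algorithm of Edmonds and Karp [3], whose bound holds for arbitrary real capacities. Step 3 takes $O(m^2)$ time. Both are within the stated bound. □

## 5 Infinite Capacities

Infinite capacities can be replaced by a large finite one. The separate dependence on $U$ in Theorem 1 shows that this does not change the bound.

**Corollary 1.** Suppose each capacity is infinite or a positive integer at most $B$, and the gains are as in Theorem 1. In $O(m^2(m+n\log n)\log B)$ time one can find an optimal generalized circulation or determine that the problem is unbounded.

*Proof.* Let $U=m(2B)^{n+1}$, so that $\log U=O(m\log B)$. If the optimum is finite, it is attained at a vertex $f$ of the polyhedron of generalized circulations. We claim that $f\le U$.

The flows on the arcs strictly between their bounds solve a nonsingular system of at most $n-1$ conservation equations. In the unknowns $f(a)/q(a)$, its matrix is integral and its columns have $\ell_1$-norm at most $2B$. All other arcs carry at most $B$, so the right side has $\ell_1$-norm at most $2mB^2$. A determinant is bounded in absolute value by the product of the $\ell_1$-norms of its columns. Cramer's rule therefore gives $f(a)\le B\cdot2mB^2(2B)^{n-2}\le U$.

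Let $\varphi(c)$ be the optimal value when every infinite capacity is replaced by $c$. The function $\varphi$ is concave and nondecreasing, and its supremum is the value of the original problem. If that value is finite, the claim shows that it equals both $\varphi(U)$ and $\varphi(2U)$. Conversely, if $\varphi(U)=\varphi(2U)$, then $\varphi$ is constant on $[U,\infty)$ and the value is finite. Two runs of the Main Algorithm, with $c=U$ and $c=2U$, thus decide boundedness. In the bounded case the first run returns an optimal solution. □

## 6 Conclusions

The bound of Goldfarb, Jin and Orlin follows from a single rule: a node whose excess has value at least $(d(v)+1)\Delta$ pushes $\Delta$ toward the sink along a highest-gain path, regardless of capacity. Each incident arc can overflow by at most $\Delta$ in value, so what the node keeps is enough to cover the truncation. The same rule gives $O(m)$ augmentations per phase.

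The reserves have total value $\Theta(m\Delta)$, which is why we obtain $O(m)$ rather than $O(n)$ augmentations per phase. We do not know whether a variant with smaller reserves can match Radzik's bound [12] without contracting the network.
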